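# A Short Proof of the Bounds on Variational Stochastic Complexities of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational stochastic complexity, or minimum variational free energy, is the quantity by which variational Bayesian learning compares models. For Gaussian mixtures with redundant components, Watanabe and Watanabe (2006) bounded it from above and below, and found that the bounds change form at a critical value of the Dirichlet hyperparameter.

This paper gives a short proof of their theorem, valid for every sample size and every data set. For a fixed distribution of the hidden variables, the free energy equals a minimum over the parameter plus a logarithmic charge for each component, up to a bounded error. The minimum is attained exactly at the variational posterior mean. Inserting a true parameter gives the upper bound, and inserting the mean gives the lower bound. No di-gamma function appears and no likelihood has to be approximated.

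**Keywords:** Gaussian mixture model, variational free energy, stochastic complexity, Dirichlet prior

## 1. Introduction

A Gaussian mixture with more components than the true distribution is not identifiable, and its marginal likelihood cannot be assessed by counting parameters. In Bayesian learning, such non-regular models are analyzed by algebraic geometry (S. Watanabe, 2001). In practice the posterior is often replaced by its variational Bayesian approximation (Attias, 1999), whose stochastic complexity needs a separate analysis.

Watanabe and Watanabe (2006) gave this analysis for Gaussian mixtures, in the form of upper and lower bounds with explicit coefficients of $\log n$. The bounds were extended to mixtures of exponential families (Watanabe and Watanabe, 2007), and K. Watanabe (2012) related the minimum variational free energy to Bayesian asymptotic theory. For compact parameter spaces, Wang and Yang (2024) obtained asymptotically matching bounds, and Pham, Le and Ho (2026) derived limit laws of the variational estimator.

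Here we derive both bounds of the 2006 theorem from one formula, Lemma 4. The main observation is that a single penalized objective serves both purposes. Its minimizer is the posterior mean, which is the point named in the lower bound. Its value at a true parameter does not depend on the data, provided the hidden variables have their true conditional distribution. The only asymptotic fact we use is Stirling's formula.

Sections 2 to 4 fix the definitions. The theorem is stated in Section 5 and proved in Section 6, with two short calculations placed in Appendix A. Section 7 discusses the lower bound and compares the proof with earlier ones, and Section 8 concludes.

## 2. Gaussian Mixture Models

Let $g(x|\mu)=(2\pi)^{-M/2}\exp(-\|x-\mu\|^2/2)$ for $x,\mu\in\mathbb R^M$. The mixture with $K$ components is

$$p(x|\theta)=\sum_{k=1}^K a_k\,g(x|\mu_k),\qquad \theta=\{a_k,\mu_k\}_{k=1}^K, \tag{1}$$

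where $a_k>0$ and $\sum_k a_k=1$. Integrals over $\theta$ use the measure $da_1\cdots da_{K-1}\,d\mu_1\cdots d\mu_K$. With a hidden label $y\in\{1,\dots,K\}$, the density (1) is the marginal of $p(x,y|\theta)=a_y\,g(x|\mu_y)$.

## 3. Bayesian Learning

Let $X^n=(x_1,\dots,x_n)$ be an independent sample from a density $p_0$, with hidden labels $Y^n=(y_1,\dots,y_n)$. The empirical entropy and the empirical Kullback information are

$$S(X^n)=-\sum_{i=1}^n\log p_0(x_i),\qquad H_n(\theta)=\frac1n\sum_{i=1}^n\log\frac{p_0(x_i)}{p(x_i|\theta)}.$$

Given $\theta$ and the data, the labels have the distribution

$$P_\theta(Y^n)=\prod_{i=1}^n\frac{p(x_i,y_i|\theta)}{p(x_i|\theta)}. \tag{2}$$

For a prior $\varphi$, the Bayesian posterior of $(Y^n,\theta)$ is proportional to $\varphi(\theta)\prod_i p(x_i,y_i|\theta)$. We write $\langle\cdot\rangle_q$ for expectation under $q$, and $D(q\|p)=\langle\log(q/p)\rangle_q$ for the Kullback information. It is nonnegative and vanishes only when $q=p$.

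## 4. Variational Bayesian Learning

### 4.1 Variational Stochastic Complexity

Variational Bayesian learning approximates the posterior by a product $Q(Y^n)r(\theta)$ that minimizes the free energy

$$\overline F[Q,r]=\Big\langle\log\frac{Q(Y^n)\,r(\theta)}{\varphi(\theta)\prod_i p(x_i,y_i|\theta)}\Big\rangle_{Qr}.$$

The normalized variational stochastic complexity is

$$\overline F_0(X^n)=\min_{Q,r}\overline F[Q,r]-S(X^n). \tag{3}$$

The variational estimator $\overline\theta_{vb}$ is the mean $\langle\theta\rangle_r$ for any minimizing pair $(Q,r)$. Appendix A confirms that such a pair exists in our setting.

### 4.2 Elimination of the Parameter Posterior

For any distribution $Q$ of $Y^n$, put

$$E_Q(\theta)=\Big\langle\log\frac{Q(Y^n)}{\prod_i p(x_i,y_i|\theta)}\Big\rangle_Q-S(X^n)=nH_n(\theta)+D(Q\|P_\theta). \tag{4}$$

The second equality follows from (2), and is the decomposition underlying the EM algorithm (Neal and Hinton, 1998). Since $g$ is bounded, $E_Q$ is bounded below, so we may define a number and a probability density by

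$$f(Q)=-\log\int\varphi(\theta)e^{-E_Q(\theta)}d\theta,\qquad r_Q(\theta)=\varphi(\theta)\,e^{f(Q)-E_Q(\theta)}. \tag{5}$$

The following reduction is standard (see, for example, Hensman et al., 2012). Its one-line proof is included in Appendix A.

**Lemma 1** *We have $\overline F_0(X^n)=\min_Q f(Q)$, and every minimizing pair in (3) satisfies $r=r_Q$ and $f(Q)=\overline F_0(X^n)$.*

## 5. Main Results

The hypotheses are those of Watanabe and Watanabe (2006).

**(i)** The true density is a mixture $p_0(x)=\sum_{k=1}^{K_0}a_k^*\,g(x|\mu_k^*)$, and the model is (1) with $K\ge K_0$.

**(ii)** For some $\phi_0>0$, $\xi_0>0$ and $\nu_0\in\mathbb R^M$, the prior is

$$\varphi(\theta)=c_0\prod_{k=1}^K a_k^{\phi_0-1}\exp\Big(-\frac{\xi_0}{2}\|\mu_k-\nu_0\|^2\Big),\qquad c_0=\frac{\Gamma(K\phi_0)}{\Gamma(\phi_0)^K}\Big(\frac{\xi_0}{2\pi}\Big)^{KM/2}.$$

**Theorem 2 (Watanabe and Watanabe, 2006, Theorem 3)** *Under (i) and (ii), there are constants $C_1,C_2$, depending on neither $n$ nor $X^n$, such that for all $n\ge1$ and all $X^n$,*

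$$\underline\lambda\log n+nH_n(\overline\theta_{vb})+C_1\;\le\;\overline F_0(X^n)\;\le\;\overline\lambda\log n+C_2. \tag{6}$$

*If $\phi_0\le\frac{M+1}{2}$, the coefficients are*

$$\underline\lambda=(K-1)\phi_0+\frac M2,\qquad \overline\lambda=(K-K_0)\phi_0+\frac{MK_0+K_0-1}{2}.$$

*If $\phi_0>\frac{M+1}{2}$, both equal $\frac{MK+K-1}{2}$.*

The constants are not random, so (6) can be averaged over the sample.

**Corollary 3** *Under (i) and (ii),*

$$\underline\lambda\log n+\mathbb E[nH_n(\overline\theta_{vb})]+C_1\le \mathbb E[\overline F_0(X^n)]\le\overline\lambda\log n+C_2.$$

**Remark.** With $\kappa=(M+1)/2$ and $\gamma=\min\{\phi_0,\kappa\}$, the two cases combine into

$$\underline\lambda=\kappa+(K-1)\gamma-\tfrac12,\qquad \overline\lambda=K_0\kappa+(K-K_0)\gamma-\tfrac12. \tag{7}$$

Deleting a true component of weight zero cannot increase $\overline\lambda$, so we take all $a_k^*>0$.

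## 6. Proof of Theorem 2

Throughout, $O(1)$ denotes a quantity whose absolute value is bounded by a constant determined by (i) and (ii) alone. In particular, the bound is uniform in $n\ge1$, $X^n$ and $Q$.

### 6.1 The Variational Posterior and Its Mean

Write the prior as

$$\varphi(\theta)=\frac{c_0\,e^{-U(\theta)}}{a_1\cdots a_K},\qquad U(\theta)=\sum_{k=1}^K\Big\{\phi_0\log\frac1{a_k}+\frac{\xi_0}{2}\|\mu_k-\nu_0\|^2\Big\}. \tag{8}$$

Fix any $Q$, and let $q_{ik}=Q(y_i=k)$ and $n_k=\sum_i q_{ik}$, so that $\sum_k n_k=n$. Put $\alpha_k=n_k+\phi_0$, $\beta_k=n_k+\xi_0$ and $N=\sum_k\alpha_k=n+K\phi_0$. Define $\overline\theta=\{\overline a_k,\overline\mu_k\}$ by

$$\overline a_k=\frac{\alpha_k}{N},\qquad \overline\mu_k=\frac{\xi_0\nu_0+\sum_i q_{ik}x_i}{\beta_k}.$$

By the first expression in (4), $E_Q(\theta)$ equals $\sum_{i,k}q_{ik}\{\log(1/a_k)+\|x_i-\mu_k\|^2/2\}$ plus terms free of $\theta$. Adding $U$ and completing the square gives

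$$(E_Q+U)(\theta)=(E_Q+U)(\overline\theta)+\sum_{k=1}^K\alpha_k\log\frac{\overline a_k}{a_k}+\sum_{k=1}^K\frac{\beta_k}{2}\|\mu_k-\overline\mu_k\|^2. \tag{9}$$

The first sum is $N\,D(\overline a\|a)\ge0$, so **$\overline\theta$ minimizes $E_Q+U$**.

By (5), (8) and (9), $r_Q$ is the product of the Dirichlet density with parameters $\alpha_k$ and the normal densities with means $\overline\mu_k$ and covariances $\beta_k^{-1}I$. Hence **$\overline\theta$ is also the mean of $r_Q$**.

### 6.2 Lemma

Set $\ell_k=\log(1+n_k)$ and $\ell=\log(1+n)$, so that $0\le\ell_k\le\ell$. Since $\phi_0,\xi_0>0$ and $n\ge1$,

$$\log\alpha_k,\ \log\beta_k=\ell_k+O(1),\qquad \log N,\ \log n=\ell+O(1). \tag{10}$$

Substituting (9) into the integral (5) yields the formula behind both bounds. The calculation is in Appendix A.

**Lemma 4** *For every $Q$,*

$$f(Q)=\min_\theta\{E_Q(\theta)+U(\theta)\}+\kappa\sum_{k=1}^K\ell_k-\frac\ell2+O(1). \tag{11}$$

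### 6.3 Upper and Lower Bounds

**Proof of Theorem 2.** *Upper bound.* For $0<\varepsilon\le1/K$, form $\theta_\varepsilon$ from the true parameter by giving each redundant component a fraction $\varepsilon$ of the first one. That is,

$$a_1=\{1-(K-K_0)\varepsilon\}a_1^*,\qquad (a_k,\mu_k)=(\varepsilon a_1^*,\mu_1^*)\quad(k>K_0),$$

and all other coordinates keep their true values. Since $a_1\ge a_1^*/K$, we have, uniformly in $\varepsilon$,

$$U(\theta_\varepsilon)=(K-K_0)\phi_0\log(1/\varepsilon)+O(1).$$

Take $Q=P_{\theta_\varepsilon}$. Because $p(\cdot|\theta_\varepsilon)=p_0$, eq. (4) gives $E_Q(\theta_\varepsilon)=0$. For $k>K_0$,

$$q_{ik}=\varepsilon\,\frac{a_1^*g(x_i|\mu_1^*)}{p_0(x_i)}\le\varepsilon,$$

so $n_k\le\varepsilon n$. For $k\le K_0$ we use $\ell_k\le\ell$. Lemma 1 and (11) then give

$$\overline F_0(X^n)\le\Big(K_0\kappa-\frac12\Big)\ell+(K-K_0)\Big\{\kappa\log(1+\varepsilon n)+\phi_0\log\frac1\varepsilon\Big\}+O(1). \tag{12}$$

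The expression in braces is $\kappa\ell+O(1)$ at $\varepsilon=1/K$, and $\phi_0\ell+O(1)$ at $\varepsilon=1/(Kn)$. Choosing the smaller coefficient, $\gamma$, gives $\overline F_0(X^n)\le\overline\lambda\log n+O(1)$ by (7) and (10).

*Lower bound.* Let $(Q,r)$ be a minimizing pair. By Lemma 1 and Section 6.1, the minimum in (11) is attained at $\overline\theta=\overline\theta_{vb}$. Eq. (4) gives $E_Q(\overline\theta_{vb})\ge nH_n(\overline\theta_{vb})$, and (8) and (10) give

$$U(\overline\theta_{vb})\ge\phi_0\sum_k\log\frac{N}{\alpha_k}=\phi_0\sum_k(\ell-\ell_k)+O(1).$$

Therefore

$$\overline F_0(X^n)\ge nH_n(\overline\theta_{vb})+\sum_{k=1}^K\{\kappa\ell_k+\phi_0(\ell-\ell_k)\}-\frac\ell2+O(1). \tag{13}$$

Every summand is at least $\gamma\ell$, because $0\le\ell_k\le\ell$. Some component has $n_k\ge n/K$, and its summand is at least $\kappa\ell_k\ge\kappa(\ell-\log K)$. By (7) and (10), $\overline F_0(X^n)\ge nH_n(\overline\theta_{vb})+\underline\lambda\log n+O(1)$. ∎

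## 7. Discussion

Nothing in this section is needed for the proof.

### 7.1 Lower Bound

The coefficient $\underline\lambda$ cannot be increased in a bound that holds with probability one for every $n$ with a non-random constant. To see this, apply the upper bound, which is valid for all data, with $g(\cdot|\nu_0)$ in place of $p_0$. Since $\overline\lambda=\underline\lambda$ when $K_0=1$,

$$\min_{Q,r}\overline F[Q,r]\le-\sum_i\log g(x_i|\nu_0)+\underline\lambda\log n+O(1).$$

The event $\sum_i\|x_i-\nu_0\|^2\le2$ has positive probability. On it, $-\sum_i\log g(x_i|\nu_0)\le1-\sum_i\log p(x_i|\overline\theta_{vb})$, because $p(x|\theta)\le(2\pi)^{-M/2}$. Subtracting $S(X^n)$ shows that, on this event,

$$\overline F_0(X^n)\le nH_n(\overline\theta_{vb})+\underline\lambda\log n+O(1).$$

The probability of the event tends to zero, so this leaves room for asymptotic improvements such as that of Wang and Yang (2024).

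### 7.2 Comparison to Earlier Proofs

Watanabe and Watanabe (2006) eliminate $Q$ and then estimate two terms separately. The first is $D(r\|\varphi)$, which they expand using inequalities for the di-gamma and log-gamma functions (their Lemma 5). The second is the log normalizer of $Q$, which they enclose between a log likelihood and a perturbed log likelihood (their Lemma 6). The perturbed likelihood must then be bounded at two differently constructed trial points.

None of these three estimates occurs above. The di-gamma function enters their two terms through $\langle\log a_k\rangle_r$, an expectation that the present proof never takes. In our upper bound the likelihood term is exactly zero. In our lower bound it is already the term $nH_n(\overline\theta_{vb})$ of the theorem.

Wang and Yang (2024) construct trial solutions in the manner of Watanabe and Watanabe (2007), and add a Laplace approximation and a Hellinger risk bound. The closest argument to ours is that of Pham, Le and Ho (2026). They also eliminate $r$ and separate the likelihood from a classification term, as in (4). Their eq. (74), uniform over data and label probabilities, has the same dependence on the counts as (13). They complement it with sparse and dense competitors, and their analysis uses comparisons between posterior means and modes. Both papers pursue finer conclusions for general exponential families. Both work on a compact parameter space, which excludes the prior (ii).

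Several other devices used here have earlier sources. Restricting $Q$ to the form $P_\theta$ appears in K. Watanabe (2012). Splitting a true component is the first trial point of the 2006 proof. Keeping $a_1\cdots a_K$ outside the exponent in (8) amounts to the softmax basis of MacKay (1998), in which the mode of a Dirichlet distribution is its mean.

The contribution of this paper is to combine them so that the intermediate estimates disappear:

- With the penalty (8), the estimator in the theorem is the exact minimizer in (11). One formula therefore gives both bounds. No mean is compared with a mode, and the upper bound needs no information on where $r_Q$ is centered.
- The family $\theta_\varepsilon$ represents $p_0$ exactly in both regimes of $\phi_0$. The data then enter the upper bound only through the inequality $q_{ik}\le\varepsilon$.

### 7.3 Effect of Hyperparameters

The threshold for $\phi_0$ can be read from (12) and (13). A component that receives about $n^t$ observations, with $0\le t\le1$, is charged $\{t\kappa+(1-t)\phi_0\}\log n$. The charge is linear in $t$, so it is smallest for an empty component when $\phi_0<\kappa$, and for a component with a fixed share of the sample when $\phi_0>\kappa$. The hyperparameters $\xi_0$ and $\nu_0$ do not enter this charge.

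## 8. Conclusion

We have proved the bounds of Watanabe and Watanabe (2006) for all hyperparameters, sample sizes and data sets. The proof consists of one completed square, one Dirichlet–normal integral, and two substitutions into the resulting formula (11).

## Appendix A.

**Proof of Lemma 1.** By (4) and (5),

$$\overline F[Q,r]-S(X^n)=\Big\langle\log\frac{r}{\varphi\,e^{-E_Q}}\Big\rangle_r=f(Q)+D(r\|r_Q),$$

and the last term is nonnegative and vanishes exactly when $r=r_Q$. ∎

**Proof of Lemma 4.** Insert (8) and (9) into (5). The Dirichlet and normal integrals give

$$e^{-f(Q)}=c_0\,e^{-(E_Q+U)(\overline\theta)}\cdot\frac{\prod_k\Gamma(\alpha_k)\,\overline a_k^{\,-\alpha_k}}{\Gamma(N)}\cdot\prod_k\Big(\frac{2\pi}{\beta_k}\Big)^{M/2}. \tag{14}$$

Let $J(t)=\Gamma(t)(e/t)^t$. Since $\overline a_k=\alpha_k/N$ and $\sum_k\alpha_k=N$, the middle factor equals $\prod_kJ(\alpha_k)/J(N)$. The function $\sqrt t\,J(t)$ is positive and continuous, and by Stirling's formula it tends to $\sqrt{2\pi}$ as $t\to\infty$. Hence $\log J(t)=-\frac12\log t+O(1)$ on $[\phi_0,\infty)$, and

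$$f(Q)=(E_Q+U)(\overline\theta)+\sum_k\Big\{\frac12\log\alpha_k+\frac M2\log\beta_k\Big\}-\frac12\log N+O(1).$$

Since $\overline\theta$ minimizes $E_Q+U$, eq. (10) turns this into (11). ∎

Eq. (14) also shows that $f$ is continuous on the compact simplex of distributions $Q$, so the minimum in (3) is attained.
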